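# A Dead Zone in Compressive Domain Interference Cancellation

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider a receiver that samples at Poisson times, at $\rho$ times the Nyquist rate of a band of $K$ frequencies, and cancels interference in that band by orthogonal projection. We ask which unoccupied frequencies of the band survive. For fixed $1<\rho<\pi/(4-\pi)$ and $K\to\infty$, we find an explicit boundary $\theta_*(\rho)\in(0,1)$. With high probability, a tone strictly inside the central fraction $\theta_*$ of the band retains a polynomially small part of its energy when the rest of the band is cancelled. On in-band signals strictly outside that fraction, the projected matrix has the restricted isometry property of order $K^\gamma$, for some $\gamma>0$. Its constants do not depend on $K$ or on the interference support. At $\rho=3$ the dead fraction is $4-6\sqrt3/\pi\approx0.69$.

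## I. Introduction

### A. Motivation

Davenport, Boufounos, and Baraniuk [1] remove interference with known support $J$ from compressive measurements by projecting away the columns $\Phi_J$. They prove that the restricted isometry property (RIP) survives on the other columns if $\Phi$ has the RIP of order $|J|$ plus twice the signal sparsity. They single out random Fourier rows, for which the projection can be applied quickly.

This guarantee treats all uncancelled columns alike, as Gaussian measurements do. With $\rho K$ Gaussian measurements and $K$ cancelled columns, each other column keeps about a fraction $1-1/\rho$ of its energy. Fourier columns, however, have an order. If interference fills a band except for a few free frequencies, does it matter where in the band they lie?

We show that it does. Random sampling leaves occasional thinly sampled stretches of time, in which a bandlimited waveform can be large while remaining small at every sample. Such waveforms have much more weight at the center of the band than at its edges. They let the interference imitate a central tone, but not an outer one.

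### B. Applications

Consider a random sampler [2] that monitors a narrow channel inside a band occupied by strong transmitters. Our results determine, from the position of the channel, the sampling rate at which cancellation becomes stable.

They also apply to least-squares fitting of the whole band $I$. With unit white noise, the variance of the $k$th fitted coefficient is
$$[(\Phi_I^*\Phi_I)^{-1}]_{kk}=\|P_{I\setminus\{k\}}\Phi e_k\|_2^{-2},$$
where $P_J$ denotes the cancelling projection. Thus the same fit has bounded variance on the outer coefficients and polynomially large variance on the central ones.

### C. Contrast to earlier work

Later analyses of the projection improve the constants of [1] or relate it to recovery with partially known support [3, 4]. They also rest on RIP-type hypotheses. For random Fourier rows, the whole band is well conditioned once there are of order $K\log K$ samples [5]. In our regime it is ill conditioned, and the hypothesis of [1] fails.

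At constant oversampling, Nordio, Chiasserini, and Viterbo [6] found numerically a power law for the small eigenvalues of $\Phi_I^*\Phi_I$, with a change of behavior near $1/\rho=0.35$. Tucci and Whiting [7] showed that the least singular value is at most $e^{-c\sqrt K}$ in the square case. Recent work treats the expected total least-squares error [8] and the exponential ill conditioning of Fourier submatrices [9]. These works concern the spectrum or the total error. We know of no earlier result that locates the instability in frequency.

Potential theory for polynomials bounded on a discrete set goes back at least to Rakhmanov [10]. Our symmetrization adapts Baernstein's method [11], in the direct form used by Ferone and Volzone [12].

### D. Contributions

For Poisson sampling with $1<\rho<\pi/(4-\pi)$, *(i)* we give $\theta_*(\rho)$ explicitly; *(ii)* we prove the RIP for sparse in-band signals beyond this boundary, simultaneously for all interference supports in the band (Theorem 1); and *(iii)* we prove that cancelling the rest of the band destroys each tone inside it (Theorem 2).

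## II. Random Sampling

Fix $1<\rho<\pi/(4-\pi)\approx3.66$. Let $K$ be odd and $I=\{k\in\mathbb Z:|k|<K/2\}$. Time is the circle $\mathbb R/K\mathbb Z$, and we identify functions on it with their periodic extensions. The sample set $T$ is a Poisson process of intensity $\rho$, and
$$\Phi_{t,k}=(\rho K)^{-1/2}e^{2\pi ikt/K},\qquad t\in T.$$
Only the columns in $I$ will matter. We identify $x\in\mathbb C^I$ with the polynomial $\sum_kx_ke^{2\pi ikt/K}$, whose frequencies $k/K$ lie in $[-\frac12,\frac12]$. For $J\subset I$, the projection $P_J$ onto $\mathcal R(\Phi_J)^\perp$ satisfies
$$\|P_J\Phi x\|_2=\min_{\operatorname{supp}x'\subset J}\|\Phi(x+x')\|_2. \tag{1}$$
"With high probability" means with probability tending to one as $K\to\infty$. Positive constants $c,C$ do not depend on $K$ and may change between lines.

Define $\beta_*\in(0,\pi/2)$ and the boundary $\theta_*$ by
$$\boxed{\ \frac{\beta_*}{\sin\beta_*}=\frac\pi4\Big(1+\frac1\rho\Big),\qquad \theta_*=\frac{\rho\,(2\beta_*-\sin2\beta_*)}{\pi\sin^2\beta_*}.\ } \tag{2}$$

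The boundary comes from the Green function of the plane slit along $\{t\in\mathbb R:|t|\ge1\}$, with pole at $i\sinh s$. On $[-1,1]$ this function is
$$G_s(t)=\operatorname{artanh}\frac{\sqrt{1-t^2}}{\cosh s},\qquad \int_{-1}^1G_s=\pi e^{-|s|}.$$
Put
$$H_p(s)=\int_{-1}^1(1-e^{-pG_s}),\qquad \Theta(s)=2\pi(\cosh s-\theta\sinh s)-\rho H_2(s).$$

**Lemma 1.** *We have $0<\theta_*<1$. If $\theta>\theta_*$, then $\Theta(s)<0$ for some $s>0$. If $0\le\theta<\theta_*$, then $\inf_{s\in\mathbb R}\Theta(s)/\cosh s>0$.*

*Proof:* For $s>0$, let $\sin\beta=\tanh s$. Then
$$H_2(s)=\int_{-\pi/2}^{\pi/2}\frac{2\cos^2\tau\,d\tau}{\cosh s+\cos\tau}=2\cosh s\Big(2\cos\beta-\pi+\frac{2\beta}{\sin\beta}\Big).$$
Hence $\Theta(s)=2\pi\sinh s\,(q(\beta)-\theta)$, where
$$q(\beta)=\frac{\pi-\rho(2\cos\beta-\pi+2\beta/\sin\beta)}{\pi\sin\beta},\qquad q'(\beta)=\frac{\cos\beta}{\pi\sin^2\beta}\Big[\rho\Big(\frac{4\beta}{\sin\beta}-\pi\Big)-\pi\Big].$$
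Since $\beta/\sin\beta$ increases, the minimum of $q$ is $q(\beta_*)=\theta_*$. It is positive by (2) and less than $q(\pi/2)=1$. For the last claim, note also that $\Theta(0)=2\pi-\rho(8-2\pi)>0$, that $\Theta(-s)\ge\Theta(s)$ for $s>0$, and that $\Theta(s)/\cosh s\to2\pi(1-\theta)$ as $s\to+\infty$. ∎

## III. Cancellation Outside the Dead Zone

We will bound an outer Fourier coefficient by integrating along a complex contour adapted to the samples. First we show that, among all thinly sampled regions, a single arc is the worst.

Give the unit circle $\mathbb T$ normalized length. Let $E\subsetneq\mathbb T$ be a nonempty finite union of nondegenerate closed arcs. Let $g(z,w)$ be the Green function of $\widehat{\mathbb C}\setminus E$, extended by zero on $E$. For $0<|z|<1$, put $m=m(z)=g(z,\infty)$ and $\eta=\log(1/|z|)$. We use the standard representation [13]
$$g(z,w)=m+\int\log|w-w'|\,d\omega(w')-\log|w-z|, \tag{3}$$
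where $\omega$ is the harmonic measure of $z$, a probability measure on $E$.

We also use the rearrangement inequality on $\mathbb T$ [14]. It states that $\int f_1(Q*f_2)\le\int f_1^\#(Q*f_2^\#)$ for nonnegative $f_1,f_2$ and a symmetric decreasing kernel $Q$. Here $\#$ denotes symmetric decreasing rearrangement.

**Lemma 2.** *Let $g$ be the restriction of $g(z,\cdot)$ to $\mathbb T$.*

*(i) $\int g=m$ and $\int g^2\le m^2+4m$.*

*(ii) Fix $p,s>0$ and put $\lambda=(\coth s-1)/2$. If $E$ and $z$ vary so that $m\to0$ and $m/\eta\to\lambda$, then*
$$\liminf\ \frac1\eta\int(1-e^{-pg})\ge\frac{H_p(s)}{2\pi\sinh s}.$$

*Proof:* Rotate so that $z>0$. By (3), $\hat g(0)=m$ and $\hat g(k)=(e^{-\eta|k|}-\hat\omega(k))/(2|k|)$ for $k\ne0$. As $g\ge0$, we get $|\hat g(k)|\le\min(m,1/|k|)$, and Parseval's identity gives (i).

Let $Q_r$ be the Poisson kernel with coefficients $e^{-r|k|}$. The same formula gives
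$$g-Q_r*g=\frac12\int_0^r(Q_{\eta+r'}-Q_{r'}*\omega)\,dr'. \tag{4}$$
Let $g_0$ be the corresponding function for the set $\{|\arg w|\ge\phi_0\}$, with $\phi_0$ chosen so that $\int g_0=m$. Write $A_\phi=\{|\arg w|<\phi\}$ and $D(\phi)=\int_{A_\phi}(g^\#-g_0)$.

We claim that $D\le0$ on $[0,\pi]$. This is clear at $0$ and for $\phi\ge\phi_0$. Suppose that $D$ has a positive maximum at $\phi\in(0,\phi_0)$. Choose $X$ with $|X|=|A_\phi|$ and $\int_Xg=\int_{A_\phi}g^\#$. Rearrangement and (4) give, as $r\to0$,
$$\int_{A_\phi}(g^\#-Q_r*g^\#)\le\int_X(g-Q_r*g)\le\frac12\int_0^r\!\int_{A_\phi}Q_{\eta+r'}\,dr'=\int_{A_\phi}(g_0-Q_r*g_0)+O(r^2).$$
The last step holds because the harmonic measure for $g_0$ is supported at positive distance from $A_\phi$.

Extend $D$ to an odd periodic function. We have shown that $(D-Q_r*D)(\phi)\le O(r^2)$. On the other hand, $(Q_r*D)(\phi)$ is the integral of $D$ over $[0,\pi]$ against $Q_r(\phi-\cdot)-Q_r(\phi+\cdot)$. This kernel is nonnegative and has mass at most $1-cr$. Thus $(D-Q_r*D)(\phi)\ge crD(\phi)$, a contradiction.

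So $g_0$ majorizes $g$, and concavity gives $\int(1-e^{-pg})\ge\int(1-e^{-pg_0})$.

The map $w\mapsto i(1-w)/(1+w)$ carries normalized length to $dt/(\pi(1+t^2))$. It carries $g_0$ to $G_{s'}(t/\alpha)$, where $\alpha=\tan(\phi_0/2)$ and $\alpha\sinh s'=\tanh(\eta/2)$. In the stated limit $\alpha\to0$, so
$$m\sim\alpha e^{-s'},\qquad \eta\sim2\alpha\sinh s',\qquad \int(1-e^{-pg_0})\sim\alpha H_p(s')/\pi.$$
The first two relations force $s'\to s$, and (ii) follows. ∎

The next lemma treats one window of samples. Its essential feature is that the tail exponent $p$ exceeds $2$.

**Lemma 3.** *Let $\theta_*<\theta<1$. There are $\sigma>1$, $p>2$, and $C_0,c_0>0$ such that the following holds for every $\epsilon>0$, all sufficiently large integers $n$, and $0\le v\le c_0n$. Let $T_n$ be a Poisson process of intensity $\rho$ on $\mathbb R/n\mathbb Z$. With probability at least $1-e^{-pv+\epsilon n}$, every $n$-periodic trigonometric polynomial $F$ with frequencies in $[-\sigma/2,\sigma/2]$ satisfies*
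$$\|F\|_\infty\le e^{C_0v}\max_{T_n}|F|,\qquad |\hat F(\xi)|\le e^v\max_{T_n}|F|\quad\text{for }|\xi|\ge\theta/2,$$
*where $\hat F(\xi)$ is the coefficient of $e^{2\pi i\xi t}$.*

*Proof:* By Lemma 1 and continuity, choose $s>0$, $\sigma>1$, and $p>2$ with
$$p\pi(\sigma\cosh s-\theta\sinh s)<\rho H_p(s).$$
Put $\lambda=(\coth s-1)/2$ and $\mu=\sigma m+(\sigma-\theta)\eta/2$. Call $z$ *balanced* for $E$ if $|m/\eta-\lambda|\le\delta_0$. Use Lemma 2(ii) and the bound $H_p(s)\le p\pi e^{-s}$. For small $\delta_0,m_0\in(0,1)$ and some $\rho_1\in(\sigma,\rho)$, every balanced point satisfies
$$\mu\le\rho_1m,\qquad\text{and}\qquad p\mu\le\rho\int(1-e^{-pg})\ \text{ if }m\le m_0. \tag{5}$$

*Thinning.* Let $\delta$ be small, with $1/\delta$ an integer. Cut $\mathbb R/n\mathbb Z$ into cells of length $\delta$ and discard the last $\delta^2$ of each. From each remaining piece that contains samples, keep one uniformly at random. The resulting set $T'$ is $\delta^2$-separated. Identify $t$ with $e^{2\pi it/n}\in\mathbb T$. Independence of the cells gives, for each fixed $g\ge0$ and $p'>0$,
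$$\mathbb E\exp\Big(-p'\sum_{t\in T'}g(t)\Big)\le\exp\Big(-\rho n\int(1-e^{-p'g})+C\delta n\Big), \tag{6}$$
where $C$ depends only on $\rho$.

Let $d=2\lfloor\sigma n/2\rfloor$. Since $\rho>\sigma$, Chernoff's bound gives $|T'|\ge d+2$ except with probability $e^{-cn}$, with $c$ independent of small $\delta$. Below, the constants in $O(\log n)$ may depend on $\delta$.

*Reduction to one polynomial.* Choose $S\subset T'$ of size $d+1$ that maximizes the modulus of the Vandermonde determinant. Let $W$ be the polynomial of degree $d+1$ vanishing on $S$, scaled so that $\max_{T'\setminus S}|W|=1$. Exchanging one point of $S$ shows that $|W'|\ge1/2$ on $S$.

Normalize $\max_{T_n}|F|\le1$ and write $F=z^{-d/2}\tilde F(z)$, with $\deg\tilde F\le d$. Lagrange interpolation gives
$$|\tilde F(z)|\le\frac{2(d+1)|W(z)|}{1-|z|},\qquad |z|<1.$$

Cut $\mathbb T$ into $\lceil\delta n\rceil$ equal closed arcs, and let $E$ be the union of those that meet $T'\setminus S$. If $w$ and $t\in T'\setminus S$ lie in the same arc, separation gives
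$$\log|W(w)|\le\sum_{t'\in S}\frac{|w-t|}{|t-t'|}=O(\log n).$$
Every point of $T'$ outside $E$ is a zero of $W$. Hence $\log|W|-(d+1)g(\cdot,\infty)+\sum_{t\in T'}g(\cdot,t)$ is subharmonic and bounded above off $E$. Also $m=O(\log n)$ in the disc, since $E$ has capacity at least $c/n$. The maximum principle yields
$$\log|W(z)|\le O(\log n)+\sigma nm(z)-\Sigma(z),\qquad \Sigma(z)=\sum_{t\in T'}g(z,t). \tag{7}$$
If $E=\mathbb T$, this holds with $m=\Sigma=0$.

*The contour.* Write $z=e^{2\pi i(t+iy)/n}$ and tile the region $y\ge Y$ by unit squares, where $Y$ is a large constant. On each square, $\log|W|$ varies by $O(\log n)$, again by separation. Call a square *low* if $m>\lambda\eta$ at its center. Low squares have $y=O(n\log n)$.

Let $\Gamma$ be the boundary of the union of $\{y\le Y\}$ and the low squares. Each edge of $\Gamma$ belongs to a square that is not low and is of one of two kinds.

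- It adjoins a low square. Then its center is balanced, by Harnack's inequality for $m$, provided $Y$ is large.
- It lies in the bottom row. Then $n\mu=O(1)$ at its center.

A frequency $\xi\le-\theta/2$ corresponds to the coefficient of $z^j$ in $\tilde F$, with $0\le j\le(\sigma-\theta)n/2$. Cauchy's formula on $\Gamma$ and (7) give
$$\log|\hat F(\xi)|\le O(\log n)+\max\Big(0,\ \max_{\text{balanced centers}}(n\mu-\Sigma)\Big).$$
Only centers with $y\le n^2$ are needed. Conjugating $F$ treats $\xi\ge\theta/2$. Moreover, $\|F\|_\infty\le C\max_{y=Y}|\tilde F|$ because $\deg\tilde F=O(n)$. Therefore
$$\log\|F\|_\infty\le O(\log n)+\max_{\text{bottom centers}}(n\sigma m-\Sigma).$$

*Probability.* Fix a possible set $E$ and a center $z$. Let $\mu'=\mu$ for the first maximum and $\mu'=\sigma m$ for the second, so that $\mu'\le\rho_1m$ in both cases. By (6), for $v'\ge0$,
$$\Pr(n\mu'-\Sigma>v')\le\exp\Big(-p'v'+n\Big[p'\mu'-\rho\int(1-e^{-p'g})\Big]+C\delta n\Big).$$
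Take $p'=(\rho-\rho_1)/(\rho(m+4))$. By Lemma 2(i), the bracket is at most
$$-\frac{(\rho-\rho_1)^2m}{2\rho(m+4)}.$$
If $m>m_0$, the probability is thus at most $e^{-cn+C\delta n}$. If $m\le m_0$, it is at most $e^{-p_0v'+C\delta n}$, where $p_0=(\rho-\rho_1)/(5\rho)$. At a balanced center with $m\le m_0$, we may instead take $p'=p$ by (5), which gives $e^{-pv'+C\delta n}$.

Put $C_0=p/p_0$ and $c_0=c/p$. Use $v'=v-O(\log n)$ for the first maximum and $v'=C_0v-O(\log n)$ for the second. If either is negative, the lemma is vacuous for large $n$. A union bound over at most $2^{\delta n+1}$ sets $E$ and $n^3$ centers completes the proof, once $\delta$ is small in terms of $\epsilon$. ∎

We now combine windows of different lengths.

**Theorem 1.** *Let $\theta_*<\theta<1$. There are $a,\gamma>0$, depending only on $\rho$ and $\theta$, such that with high probability*
$$a\|x\|_2^2\le\|P_J\Phi x\|_2^2\le2\|x\|_2^2$$
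*for every $J\subset I$ and every $x$ supported on $\{k\in I\setminus J:|k|\ge\theta K/2\}$ with $\|x\|_0\le K^\gamma$.*

*Proof:* By Bernstein's inequality, with high probability all entries of $\Phi_I^*\Phi_I$ are within $K^{-1/3}$ of those of the identity. This gives the upper bound for $\gamma<1/3$.

For the lower bound, let $u$ be the polynomial of $x$, and let $f$ be that of $x+x'$, with $x'$ supported on $J$. Then $\int_0^Kf\bar u=K\|x\|_2^2$. We will bound this integral by the samples of $f$.

Fix $\theta'\in(\theta_*,\theta)$ and take $\sigma,p,C_0,c_0$ from Lemma 3 for $\theta'$. Put $\kappa=\sigma-1$ and $b=C_0+2$. Choose $\ell\ge2$ with $\pi\ell(\theta-\theta')\ge4e^{C_0}$. Then choose an integer $B\ge\max(8\ell,\ 1/c_0,\ 8(C_0+1)/\kappa)$, and numbers $2<p_2<p_3<p_1<p$. Define
$$f^\sharp(y)=\max_{t\in T}\frac{|f(t)|}{1+|t-y|},\qquad f^*(y)=\sup_t\frac{|f(t)|}{(1+|t-y|)^b},\qquad \tilde u(y)=\int_{\mathbb R}\frac{|u(t)|\,dt}{(1+|t-y|)^2}.$$

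*Windows.* Let $\nu_0$ be a large constant and $L=\lceil(\log K)/p_3\rceil$. For $j\in\mathbb Z/K\mathbb Z$ and $\nu_0\le\nu\le L$, consider the window of length $n=B\nu$ centered at $j$, with its endpoints identified. Call $(j,\nu)$ *good* if the conclusion of Lemma 3 holds there with $v=\nu$. Taking $\epsilon=(p-p_1)/B$, this fails with probability at most $e^{-p_1\nu}$.

Let $\nu_j$ be the least level from which all levels up to $L$ are good, or $L$ if there is none. Then $\Pr(\nu_j>\nu)\le Ce^{-p_1\nu}$. With high probability every $\nu_j\le L-1$, and we assume this below. Set
$$V(y)=\max_j\big(\nu_j+1-\log(1+|y-j|)\big).$$
Then $\nu_0\le V\le L$ and $|V(y)-V(y')|\le\log(1+|y-y'|)$.

Write $\operatorname{sinc}t=(\sin t)/t$ and $r=2\lfloor\kappa n/16\rfloor$. Let $h$ be the indicator of $[-n/4,n/4]$ convolved with the probability density proportional to $\operatorname{sinc}^r(\pi\kappa t/r)$. Its spectrum lies in $[-\kappa/2,\kappa/2]$. Thus
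$$F(t)=\sum_{l\in\mathbb Z}f(j+t+ln)\,h(t+ln)$$
is a polynomial to which Lemma 3 applies.

The density is at most $C(n/(8\pi|t|))^r$. Consequently $F(t)$ differs from $f(j+t)h(t)$ on $|t|\le n/2$, and from $f(j+t)$ on $|t|\le n/8$, by at most
$$Cn^{b+1}\pi^{-r}f^*(j)\le e^{-(C_0+1)\nu}f^*(j). \tag{8}$$
If $(j,\nu)$ is good, it follows that
$$\|F\|_\infty\le e^{C_0\nu}\mathcal M,\qquad |\hat F(\xi)|\le e^\nu\mathcal M\quad(|\xi|\ge\theta'/2), \tag{9}$$
where $\mathcal M=B\nu f^\sharp(j)+e^{-(C_0+1)\nu}f^*(j)$.

*A crude bound.* Apply (8) and (9) at $(j',\nu_{j'})$. For $|t-j'|\le1$,
$$|f(t)|\le Ce^{(C_0+1)\nu_{j'}}f^\sharp(j')+2e^{-\nu_0}f^*(j').$$
Divide by $(1+|t-j|)^b$ and take the supremum over $t$. Use $f^*(j')\le(1+|j-j'|)^bf^*(j)$ and $f^\sharp(j')\le(1+|j-j'|)f^\sharp(j)$. For large $\nu_0$ the last term is absorbed, leaving
$$f^*(j)\le Ce^{(C_0+1)V(j)}f^\sharp(j).$$
Now suppose $y\in[j,j+1)$ and $V(y)\le\nu\le L$. Then $(j,\nu)$ is good, and $\mathcal M\le C\nu f^\sharp(y)$.

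*A sharp bound for averages.* Let $w_\nu$ be $f\bar u$ convolved $\nu$ times with the uniform density on $[-\ell/2,\ell/2]$. We claim that
$$|w_\nu(y)|\le C\nu^4e^\nu f^\sharp(y)\,\tilde u(y)\qquad\text{if }V(y)\le\nu\le L. \tag{10}$$
Write $w_\nu(y)=\int f\bar u\,\chi$, where $\chi$ is the convolution power centered at $y$. It is supported within $n/8$ of $j$. By (8), we may replace $f$ by $F(\cdot-j)$, with error at most $\mathcal M\int|u|\chi\le C\nu^2\mathcal M\tilde u(y)$.

Expand $F$ into its $O(\nu)$ frequencies. By (9), each frequency $|\xi|\ge\theta'/2$ contributes at most $C\nu^2e^\nu\mathcal M\tilde u(y)$.

For $|\xi|<\theta'/2$, fix a smooth compactly supported $\psi$ that equals $1$ on $\theta/2\le|\omega|\le1/2$ and vanishes on $|\omega|\le(\theta+\theta')/4$. Since $\psi=1$ on the spectrum of $u$,
$$\int e^{2\pi i\xi t}\bar u\chi=\int\bar u\,\Xi,\qquad \hat\Xi(\omega)=\psi(\omega)\hat\chi(\omega-\xi).$$
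Apart from the phase that centers it at $y$, $\hat\Xi$ equals $\psi(\omega)\operatorname{sinc}^\nu(\pi\ell(\omega-\xi))$. By the choice of $\ell$, this function and its second derivative are $O(\nu^2e^{-C_0\nu})$. Hence $|\Xi(t)|\le C\nu^2e^{-C_0\nu}(1+|t-y|)^{-2}$. As $|\hat F(\xi)|\le e^{C_0\nu}\mathcal M$, this frequency contributes at most $C\nu^2\mathcal M\tilde u(y)$. This proves (10).

*Summing the levels.* Let $X_\nu=\{V\le\nu\}$ and $\ell'=1+\log(1+\ell)$. If $V(y)\le\nu-\ell'$, then $w_\nu(y)$ is an average of values of $w_{\nu-1}$ on $X_{\nu-1}$. Therefore
$$\int_{X_\nu}|w_\nu|\le\int_{X_{\nu-1}}|w_{\nu-1}|+\int_{\{\nu-\ell'<V\le\nu\}}|w_\nu|.$$
The set $X_{\nu_0-1}$ is empty, $X_L$ is the whole circle, and averaging preserves integrals. Summing over $\nu$ and using (10),
$$K\|x\|_2^2\le C\int V^4e^Vf^\sharp\tilde u\le C\Big(\sum_{t\in T}|f(t)|^2\Big)^{1/2}\Big(\int e^{p_2V}\tilde u^2\Big)^{1/2}. \tag{11}$$

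It remains to bound the last integral. Put $Y_j=e^{p_2\nu_j}$. By the definition of $V$ and the Cauchy–Schwarz inequality,
$$\int e^{p_2V}\tilde u^2\le\sum_jY_j\int_{\mathbb R}|u(t)|^2\varphi(t-j)\,dt \tag{12}$$
for a fixed integrable $\varphi\ge0$.

Before any conditioning, the $Y_j$ are identically distributed, with $\mathbb EY_j\le C$ and $Y_j\le CK^{p_2/p_3}$. Each depends only on the samples within $BL/2$ of $j$, so they split into $O(L)$ classes of independent variables. Since $p_2<p_3$, Bernstein's inequality gives a $\gamma\in(0,1/3)$ such that, with high probability,
$$\sum_jY_j\le CK,\qquad \Big|\sum_jY_je^{2\pi ikj/K}\Big|\le K^{1-\gamma}\quad(0<|k|<K).$$
Expanding $|u|^2$ bounds (12) by $CK\|x\|_2^2+CK^{1-\gamma}\|x\|_1^2$. This is at most $CK\|x\|_2^2$ when $\|x\|_0\le K^\gamma$. Thus (11) gives $\|x\|_2\le C\|\Phi(x+x')\|_2$, and (1) completes the proof. ∎

## IV. Cancellation Inside the Dead Zone

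We next construct interference whose samples imitate a central tone. We use Laplace's method with complex phase [15, Theorem 7.7.5]. Suppose $\mathcal S$ and $\psi$ are smooth near $0\in\mathbb R^2$, $\nabla\mathcal S(0)=0$, $\operatorname{Re}\nabla^2\mathcal S(0)$ is negative definite, and $\psi(0)\ne0$. Then, over a small neighborhood of $0$, $\int\psi e^{R\mathcal S}$ is asymptotic to a nonzero multiple of $R^{-1}e^{R\mathcal S(0)}$.

**Theorem 2.** *Let $0\le\theta<\theta_*$. There is $\gamma>0$, depending only on $\rho$ and $\theta$, such that with high probability*
$$\|P_{I\setminus\{k\}}\Phi e_k\|_2\le K^{-\gamma}\qquad\text{for all }|k|\le\theta K/2.$$

*Proof:* By compactness and conjugation, it suffices to fix $\theta\in[0,\theta_*)$ and treat all $k/K$ in a small neighborhood of $-\theta/2$. By Lemma 1, we may choose $\sigma\in(\theta,1)$ so that
$$2\pi(\sigma\cosh s-\theta\sinh s)-\rho H_2(s)$$
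has a positive minimum $\Theta_0$ over $\mathbb R$. Let $s$ attain it, and put $R=(\log K)/20$.

*A function vanishing at the samples.* The map $z=R\sin\zeta$ takes the strip $|\operatorname{Re}\zeta|<\pi/2$ onto the plane slit along $\{t\in\mathbb R:|t|\ge R\}$. Write the samples in $(-R,R)$ as $R\sin\tau$, and define
$$b_\tau(\zeta)=\frac{\sin((\zeta-\tau)/2)}{\cos((\zeta+\tau)/2)},\qquad U(z)=e^{\pi\sigma R\cos\zeta}\prod_\tau b_\tau(\zeta),\qquad h(z)=\operatorname{sinc}^2(z/R).$$
For $\zeta=\phi+is'$,
$$1-|b_\tau(\zeta)|^2=\frac{2\cos\phi\cos\tau}{\cosh s'+\cos(\phi+\tau)}. \tag{13}$$
Thus $U$ vanishes at these samples, has modulus one on the slits, and satisfies $|U|\le e^{\pi\varrho}$, where $\varrho=\operatorname{Re}\sqrt{R^2-z^2}$. For $z=t+iy$ we have $(\varrho^2-y^2)(\varrho^2+t^2)=R^2\varrho^2$. Hence $\varrho\le R+|y|$ everywhere, and $\varrho\le C\sqrt R$ when $|t|\ge R-3$ and $|y|\le3$.

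*Making it bandlimited.* For $r\in\{1,3\}$, let $\Delta_r=\{|t|>R-r,\ |y|<r\}$, with positively oriented boundary. By Cauchy's theorem, the two expressions
$$F_0(z)=\mathbf 1_{z\notin\Delta_r}U(z)h(z)+\frac1{2\pi i}\int_{\partial\Delta_r}\frac{U(w)h(w)}{w-z}\,dw$$
agree and define an entire function. Every $z$ is at distance at least one from one of the two contours, and for that contour the integral is at most $e^{C\sqrt R}$.

So $F=F_0h$ is integrable on $\mathbb R$ and has exponential type at most $\pi\sigma+4/R$. By the Paley–Wiener theorem, its spectrum lies in $|\omega|\le\sigma/2+2/(\pi R)$. On the real line,
$$|F-\mathbf 1_{(-R,R)}Uh^2|\le e^{C\sqrt R}h.$$
In particular, $|F|\le e^{C\sqrt R}h$ at every sample.

*Its Fourier coefficient.* Let $Z=\int F(t)e^{i\pi\theta t}dt$, so that $|Z|\le e^{4R}$. Up to an error $e^{C\sqrt R}$, it is the integral of $Uh^2e^{i\pi\theta z}$ over $(-R,R)$. Move the path in the $\zeta$ plane to $\operatorname{Im}\zeta=s$. The vertical sides correspond to the slits and contribute $O(R)$.

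Call the integral along the new horizontal path $Z_1$. Put $A(\zeta)=\pi(\sigma\cos\zeta+i\theta\sin\zeta)$ and $\psi(\zeta)=h(R\sin\zeta)^2\cos\zeta$, which does not depend on $R$. The product formula for a Poisson process gives
$$\mathbb E|Z_1|^2=R^2\iint\psi(\zeta)\overline{\psi(\zeta')}\,e^{R\mathcal S(\zeta,\zeta')}\,d\phi\,d\phi',$$
where $\zeta=\phi+is$, $\zeta'=\phi'+is$, and
$$\mathcal S(\zeta,\zeta')=A(\zeta)+\overline{A(\zeta')}-\rho\int_{-\pi/2}^{\pi/2}\big(1-b_\tau(\zeta)\overline{b_\tau(\zeta')}\big)\cos\tau\,d\tau.$$

Pair $\tau$ with $-\tau$ in (13). By convexity, the average of $1/(\cosh s+\cos(\phi\pm\tau))$ is at least $1/(\cosh s+\cos\tau)$. Hence $\mathcal S(\zeta,\zeta)\le\Theta_0\cos\phi$, with equality at $\phi=0$. Since $2\operatorname{Re}(b\bar b')\le|b|^2+|b'|^2$,
$$\operatorname{Re}\mathcal S(\zeta,\zeta')\le\tfrac12\Theta_0(\cos\phi+\cos\phi'). \tag{14}$$

The real function $\zeta\mapsto\mathcal S(\zeta,\zeta)$ has zero gradient at $is$, by symmetry in $\phi$ and the choice of $s$. Because $\mathcal S$ is holomorphic in $\zeta$ and antiholomorphic in $\zeta'$, the point $(\phi,\phi')=(0,0)$ is therefore critical. By (14), the real part of its Hessian is negative definite, and the rest of the domain is exponentially negligible. Also $\psi(is)\ne0$. Laplace's method gives $\mathbb E|Z_1|^2\sim cRe^{\Theta_0R}$. Thus $\mathbb E|Z|^2\ge e^{\Theta_0R/2}$ for large $K$.

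*Combining windows.* Repeat the construction in $\lfloor K/(2R)\rfloor$ disjoint windows with centers $t_j$, obtaining functions $F_j$ and independent copies $Z_j$ of $Z$. Since $|Z_j|^4\le K^{4/5}$, Chebyshev's inequality shows that, with high probability,
$$\mathcal Z:=\sum_j|Z_j|^2\ge Ke^{\Theta_0R/3}.$$
Also with high probability, every unit interval contains at most $\log K$ samples. Assume both events.

Let $|k/K+\theta/2|\le(1-\sigma)/4$. Modulate each $F_j$ and adjust its phase so that its Fourier transform at $k/K$ equals $Z_j$. Its modulus is unchanged, and its spectrum remains in $(-\frac12,\frac12)$. Then
$$f(t)=\sum_j\bar Z_j\sum_{l\in\mathbb Z}F_j(t+lK)$$
is a polynomial with indices in $I$ whose $k$th coefficient is $\mathcal Z/K$.

We have $\sum_{j,l}h(t+lK-t_j)\le C$ for all $t$, and $\sum_{t\in T}\sum_lh(t+lK-t_j)\le CR\log K$ for all $j$. The Cauchy–Schwarz inequality therefore gives $\sum_{t\in T}|f(t)|^2\le e^{C\sqrt R}\mathcal Z$. Dividing $f$ by its $k$th coefficient and using (1),
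$$\|P_{I\setminus\{k\}}\Phi e_k\|_2^2\le e^{C\sqrt R}K/\mathcal Z\le e^{-\Theta_0R/4}=K^{-\Theta_0/80}.\qquad∎$$

## V. Discussion

Evaluating (2) gives the following widths for the dead zone.

| Oversampling $\rho$ | 1.5 | 2 | 3 | 3.5 |
|---|---|---|---|---|
| Dead fraction $\theta_*$ | 0.992 | 0.949 | 0.692 | 0.362 |

The zone fills the band as $\rho\to1$ and closes as $\rho\to\pi/(4-\pi)$. Theorem 2 also shows that the average least-squares variance diverges whenever $0.274\le1/\rho<1$. This range extends well below the value $0.35$ observed at finite sizes in [6].

The failure is not specific to orthogonal projection. In the dead zone, the measurements of a unit tone lie within $K^{-\gamma}$ of those of pure interference. No decoder that tolerates interference of arbitrary amplitude can distinguish the two under measurement errors of that size.

Both theorems also hold for exactly $\lfloor\rho K\rfloor$ independent uniform samples. Indeed, the unnormalized minimum in (1) increases with the sample set and $\theta_*$ is continuous, so we may compare with Poisson processes of intensities $\rho\pm\epsilon$.

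The results are asymptotic, and we have not optimized $a$ or $\gamma$. We do not treat tones exactly at the boundary or signals outside the band. It would be interesting to find the dead zone when the interference occupies several separated bands.

## References

[1] M. A. Davenport, P. T. Boufounos, and R. G. Baraniuk, "Compressive domain interference cancellation," in *Proc. SPARS*, 2009.

[2] J. N. Laska, S. Kirolos, Y. Massoud, R. G. Baraniuk, A. C. Gilbert, M. Iwen, and M. J. Strauss, "Random sampling for analog-to-information conversion of wideband signals," in *Proc. IEEE DCAS*, 2006.

[3] L.-H. Chang and J.-Y. Wu, "Achievable angles between two compressed sparse vectors under norm/distance constraints imposed by the restricted isometry property: A plane geometry approach," arXiv:1202.1144.

[4] A. S. Bandeira, K. Scheinberg, and L. N. Vicente, "On partial sparse recovery," arXiv:1304.2809.

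[5] K. Gröchenig, B. M. Pötscher, and H. Rauhut, "Learning trigonometric polynomials from random samples and exponential inequalities for eigenvalues of random matrices," arXiv:math/0701781.

[6] A. Nordio, C.-F. Chiasserini, and E. Viterbo, "Bandlimited field reconstruction for wireless sensor networks," arXiv:0707.1954.

[7] G. H. Tucci and P. A. Whiting, "Asymptotic behavior of the maximum and minimum singular value of random Vandermonde matrices," arXiv:1202.3184.

[8] H. Xu and Y. Shen, "Non-asymptotic analysis of expected reconstruction risk for trigonometric polynomial models," arXiv:2609.29286.

[9] R. Shah and J. Urschel, "On the exponential rate of the condition number of Fourier submatrices and Vandermonde matrices," arXiv:2604.15135.

[10] E. A. Rakhmanov, "Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable," *Sb. Math.*, vol. 187, 1996.

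[11] A. Baernstein II, "Integral means, univalent functions and circular symmetrization," *Acta Math.*, vol. 133, 1974.

[12] V. Ferone and B. Volzone, "Symmetrization for fractional elliptic problems: A direct approach," *Arch. Ration. Mech. Anal.*, vol. 239, 2021.

[13] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.

[14] A. Baernstein II and B. A. Taylor, "Spherical rearrangements, subharmonic functions, and \*-functions in $n$-space," *Duke Math. J.*, vol. 43, 1976.

[15] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, Springer, 1983.
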